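# Selecting a Nonresponse Instrument from High-Dimensional Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

An instrument is a covariate that predicts a response but does not enter its nonresponse propensity. Chen and Shao (2025) select an unknown instrument, the useful covariates and a response model when the number $p$ of covariates is fixed and the response and covariates follow parametric models. We let $p$ grow with the sample size $N$ and use no covariate model, assuming that the response and the nonparametric propensity each involve a bounded number of covariates.

For compact, possibly nonparametric, response models, and under conditions on the covariate law and the propensity, we prove selection consistency when $\log p=o(N)$ and the true specification is the unique smallest one that fits the observed-data law. This uniqueness can fail even with a valid instrument, and we give explicit conditions that ensure it.

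We also give finite-sample bounds for smooth parametric single-index models. These assume bounded covariates with marginal densities bounded above and below, an instrument-strength condition, and a propensity that is $\alpha$-Hölder in at most $k$ covariates. Effects on the propensity of order $\{\log(pN)/N\}^{\alpha/(2\alpha+k)}$ are detected. If $\alpha\ge k/2$, so are regression coefficients of order $\{\log(pN)/N\}^{1/2}$. In the normal linear model both orders are minimax optimal when $p$ is at least a power of $N$, and the second is unattainable when $\alpha<k/2$ and $p$ is polynomial in $N$.

## 1 Introduction

In surveys and clinical studies, the chance that an outcome is recorded often depends on the outcome itself. Such nonresponse is called nonignorable. Let $Y$ be a real-valued response, $X$ a fully observed vector of $p$ covariates, and $R$ the indicator that $Y$ is recorded. The data $(x_i,r_i,r_iy_i)$, $i=1,\dots,N$, are independent copies of $(X,R,RY)$. Write $X_S$ for the sub-vector with index set $S$. Let $A$ and $U$ be the smallest index sets such that

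$$p(y\mid X)=f_*(y\mid X_A),\qquad P(R=1\mid Y,X)=\pi(Y,X_U),\tag{1}$$

where densities are taken with respect to a $\sigma$-finite measure $\nu$. The covariates indexed by $Z=A\setminus U$ are the instruments.

With a known instrument and a parametric $f_*$, the pseudo likelihood of Tang et al. (2003) and Zhao and Shao (2015) estimates $f_*$ without a model for $\pi$. Fang and Shao (2016) added model selection. Unknown instruments were treated by Wang et al. (2021) for parametric propensities, by Zhao et al. (2021) for semiparametric ones, and by Chen et al. (2021) for nonparametric ones. Zhao et al. (2018) studied high-dimensional variable selection when the propensity is a function of $Y$ times a function of $X$. Song (2026) found the minimax support-recovery boundary in a fixed-dimensional normal model with probit selection.

The closest work is Chen and Shao (2025), who denote our $X_U$, $X_A$ and $X_Z$ by $U$, $X_*$ and $Z_*$. Their Theorem 2 selects $Z$ and $A\cup U$ consistently, and their Corollary 3 recovers $A$ and the response model under a further condition. These results require a fixed $p$, parametric models for the response and the covariates, the regularity conditions of Chen et al. (2021), and an auxiliary variable selector that is assumed to be consistent. They give no rates.

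This paper removes the parametric models and the auxiliary selector from the consistency theorem, allows $p$ to be almost exponential in $N$, and studies how weak the signals may be. Throughout, $|U|\le k$ and $|A|\le s$ for known fixed positive integers $k$ and $s$. For fixed $p$ this is no restriction.

Section 2 examines when the instrument is identified. Section 3 proves consistency under identification, compactness of the candidate models, and conditions on the covariate law and the propensity. Section 4 adds smoothness, design and instrument-strength conditions, derives signal thresholds for parametric single-index models, and gives lower bounds in the normal linear model. To our knowledge, no earlier result selects an unknown instrument with a nonparametric propensity and growing $p$, or gives such thresholds. Proofs are in the Appendix.

## 2 Instrument Identification

The letters $V,V'$ denote index sets with at most $k$ elements, and $B$ denotes one with at most $s$ elements. There are $M$ candidate response models, listed from the most compact to the least. Model $j$ with covariates $B$ consists of the densities $f(y\mid x_B)$ with $f\in\mathcal F_{j,|B|}$, where $\mathcal F_{j,r}$ is a given class of conditional densities with $r$ covariates. We assume that some model with covariates $A$ is correct, and let $j_*$ be the first such model.

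The observed-data law is determined by the law of $X$ and the product $q=f_*\pi$. Call a triple $(V,B,j)$ *compatible* if

$$q(y,x)=f(y\mid x_B)\,\varpi(y,x_V)\quad\text{almost everywhere}\tag{2}$$

for some $f\in\mathcal F_{j,|B|}$ and some measurable $\varpi$ with values in $[0,1]$. The *size* of the triple is $(|V|,|B|,j)$, and sizes are ordered lexicographically. Our identification condition is the following.

**(I)** The only compatible triple of size at most $(|U|,|A|,j_*)$ is $(U,A,j_*)$.

If (I) fails, a different specification that is no larger generates the same observed-data law. No procedure is then correct under both with probability above $1/2$.

A correct parametric model and a valid instrument do not imply (I), even when $U\subset A$. Let $U$ and $Z$ be nonempty, and put $v=\beta_U^Tx_U$ and $z=\beta_Z^Tx_Z$ with all coefficients nonzero. Expanding the squares gives

$$e^{-(y-v-z)^2/2}\;e^{-y^2+yv-3v^2/2}=e^{-(y-2v-z/2)^2/2}\;e^{-y^2+yz/2-3z^2/8}.\tag{3}$$

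On each side, the first factor is proportional to a normal linear regression density and the second lies in $(0,1]$. The instrument is $X_Z$ on the left and $X_U$ on the right. Hence (I) fails if $|Z|\le|U|$ and model $j_*$ contains both regressions. The next result gives conditions that exclude such ambiguity.

**Theorem 1.** *Suppose that the law of $X$ is equivalent to Lebesgue measure on a product of intervals, and that $f_*$ and $\pi$ are positive. Then (I) holds in each of the following cases.*

*(i) Every candidate density is normal with polynomial mean and constant variance, and $|Z|>|U|$.*

*(ii) The candidates are as in (i) and $Z\ne\varnothing$. Moreover, for no $l\in U$ is $\log\pi$ almost everywhere a polynomial in $x_l$ with coefficients depending on $y$ and the other covariates.*

*(iii) The candidates are arbitrary. For every $W\supset U$ with $|W|\le2|U|$, the only integrable $h(Y,X_W)$ with $E\{h(Y,X_W)\mid X\}=0$ is zero.*

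Case (i) is an analogue of the majority rule of Kang et al. (2016) for invalid instrumental variables. By (3), its inequality cannot be relaxed.

Case (ii) needs only one instrument. It covers every propensity $\pi=1/(1+e^{-G})$ with polynomial $G$. Indeed, if $\log\pi$ were a polynomial in a variable on which $G$ depends, differentiation would make $e^G$ rational in that variable. In particular, (I) holds in all four simulation designs of Chen and Shao (2025).

Case (iii) applies the completeness argument of D'Haultfoeuille (2010) to an unknown instrument. For binary $Y$, it asks only that $P(Y=1\mid X)$ be nonconstant given almost every value of $X_W$.

## 3 Instrument, Variable and Model Selection

Following the idea of Fang and Shao (2016) and Chen et al. (2021), we compare an empirical distribution with a model-based one. Our model-based term is computed at the observed covariates, so no covariate model is fitted.

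Let $J$ be the largest power of two not exceeding $N^{1/(4k+4s+2)}$. Cut the real line into $J$ intervals of equal standard Cauchy probability, and call products of these intervals *cells*. A function of $(y,x)$ is *$J$-step in $x$* if, for each $y$, it is constant on each cell of $x$. Let $\mathcal K_S$ be the set of cells in the variables $(y,x_S)$, and put $D=\min\{p,2(k+s)\}$. Define

$$\mathrm{VC}(V,B,j)=\inf_{f,\varpi}\max_{|S|=D}\sum_{K\in\mathcal K_S}\left|\frac1N\sum_{i=1}^N\Big\{r_i1_K(y_i,x_i)-\int1_K(y,x_i)f(y\mid x_{iB})\varpi(y,x_{iV})\,d\nu(y)\Big\}\right|.\tag{4}$$

The infimum is over $f\in\mathcal F_{j,|B|}$ and over $[0,1]$-valued $\varpi$ that are $J$-step in $x$. Let $(\hat U,\hat A,\hat j)$ be a triple of smallest size such that

$$\mathrm{VC}(V,B,j)\le\lambda_N=(\log N)^{-1}+(\log p/N)^{1/4},$$

with an arbitrary choice if there is none. Set $\hat Z=\hat A\setminus\hat U$.

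In this section the functions $f_*$ and $\pi$ and the candidate classes are fixed. The dimension $p$, the law of $X$ and the positions of $U$ and $A$ may change with $N$. The following conditions are required uniformly in $N$.

**(C1)** Each $\mathcal F_{j,r}$ has the form $\{f_\theta:\theta\in\Theta_{j,r}\}$, where $\Theta_{j,r}$ is a compact metric space and $\theta\mapsto f_\theta(\cdot\mid x)$ is continuous into $L^1(\nu)$ for every $x$.

**(C2)** There is a finite list of pairs $(Q_-,Q_+)$ of equivalent finite measures such that, whenever $|S|=D$, the law $P_S$ of $X_S$ satisfies $Q_-\le P_S\le Q_+$ for some pair in the list.

**(C3)** For some $\gamma>0$, which need not be known, at least one of the following holds.

- (a) There is a $[0,1]$-valued $\varpi_J(y,x_U)$, $J$-step in $x$, with $E|(\pi-\varpi_J)(Y,X_U)|=O(J^{-\gamma})$.
- (b) There are probability measures $\mu_1,\dots,\mu_p$ with the following property. For $S\supset U\cup A$ with $|S|\le3(k+s)$, the vector $(Y,X_S)$ has a density with respect to $\nu\times\prod_{l\in S}\mu_l$. This density is within $O(J^{-\gamma})$ in $L^1$ of a function that is $J$-step in $x$, uniformly in $S$.

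Condition (C1) covers continuous parametric families with compact parameter sets. For bounded variables it also covers Hölder balls of conditional densities. Condition (C2) is automatic when $p$ and the law of $X$ are fixed.

Condition (C3)(a) holds when $\pi$ is Hölder in $x_U$ with any positive exponent, uniformly in $y$, and $X_U$ has a bounded moment of some positive order. Condition (C3)(b) allows any measurable propensity. It holds, for example, when $(Y,X)$ is normal with bounded means and with covariance eigenvalues bounded away from zero and infinity.

**Theorem 2.** *Assume (I) for each $N$, conditions (C1)–(C3), and $\log p=o(N)$. Then, as $N\to\infty$,*

$$P\big(\hat U=U,\ \hat Z=Z,\ \hat A=A,\ \hat j=j_*\big)\to1.$$

Theorem 2 yields every selection conclusion in Theorem 2 and Corollary 3 of Chen and Shao (2025), whether or not $U\subset A$. Our conditions replace those of Chen et al. (2021), and we do not claim that they are formally nested. By Theorem 1(iii), the response model and the propensity may both be nonparametric. Since selection is exact with probability tending to one, any subsequent estimator has the same limit distribution with the selected triple as with the true one.

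## 4 Selection with Weak Signals

We now let the signals shrink with $N$. Suppose that $X\in[0,1]^p$ and

$$p(y\mid x;\theta)=\varphi(y;\beta^Tx,\eta),\qquad\theta=(\beta,\eta)\in\Theta=\{\|\beta\|_0\le s,\ \|\beta\|_\infty\le L,\ \eta\in\mathcal E\}.$$

Here $\varphi$ is known and $\mathcal E$ is a compact convex Euclidean set. The true parameter is $\theta^*$, and $A$ is the support of $\beta^*$. We assume the following.

**(D1)** Every sub-vector of $X$ with at most $3(k+s)$ components has a Lebesgue density between $1/L$ and $L$.

**(D2)** For a known positive probability density $\omega$, the ratio $w=\omega(y)/\varphi(y;z,\eta)$ and its first two derivatives in $(z,\eta)$ are bounded over all $y$, $|z|\le sL$ and $\eta\in\mathcal E$. On this range, $z\mapsto\varphi(\cdot\,;z,\eta)$ is Lipschitz into $L^1(\nu)$, uniformly in $\eta$.

**(D3)** For every $y$, the function $\pi(y,\cdot)$ has $\alpha$-Hölder norm at most $L$. That is, with $n=\lceil\alpha\rceil-1$, its derivatives of order at most $n$ and the $(\alpha-n)$-Hölder constants of those of order $n$ are bounded by $L$.

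No smoothness is required of the covariate density, or of $\pi$ as a function of $y$. Condition (D2) holds with $\omega\propto e^{-y^4}$ for logistic regression, Poisson regression, and normal linear regression with variance bounded away from zero.

For $t\in[-\infty,\infty]$, put

$$T_{\theta,t}=\frac{R\,1\{Y\le t\}\,\omega(Y)}{p(Y\mid X;\theta)},\qquad m_{\theta,t}(x)=\int_{y\le t}\omega(y)\pi(y,x_U)\frac{p(y\mid x;\theta^*)}{p(y\mid x;\theta)}\,d\nu(y).$$

Then $m_{\theta,t}(X)=E(T_{\theta,t}\mid X)$, and $g_t=m_{\theta^*,t}$ depends on $x_U$ only. Define

$$\Gamma(\theta,W)=\sup_t\ \sup_{x,x':\,x_W=x'_W}|m_{\theta,t}(x)-m_{\theta,t}(x')|,\qquad\delta_l=\Gamma(\theta^*,\{l\}^c).$$

The number $\delta_l$ measures the effect of $x_l$ on the propensity. It is positive exactly when $l\in U$. Our last condition quantifies the strength of the instruments.

**(D4)** There is $\kappa>0$ such that, for every $\theta\in\Theta$ and every $V$, either $\Gamma(\theta,U\cup V)\ge\kappa\|\theta-\theta^*\|$ or $\Gamma(\theta,V)\ge\kappa$.

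**Theorem 3.** *Consider normal linear regression with unknown variance, logistic regression or Poisson regression, each with an intercept. Let $b>0$, and suppose that $\pi\ge b$ for $0\le y\le1$. Call $l\in Z$ strong if $|\beta_l^*|\ge b$. Then (D4) holds, with $\kappa$ free of $p$, $N$ and $\theta^*$, in each of the following cases.*

*(i) There are at least $k+1$ strong instruments. In this case $\kappa$ is also free of $\pi$.*

*(ii) The model is normal, $|U|=k$, there is at least one strong instrument, and $\pi$ is a fixed positive function satisfying the condition in Theorem 1(ii).*

To describe the procedure, put

$$\Lambda=\log(pN),\qquad a_N=\Big(\frac\Lambda N\Big)^{1/2}+\Big(\frac{\log N}N\Big)^{\alpha/k},\qquad b_N=\Big(\frac\Lambda N\Big)^{\alpha/(2\alpha+k)}.$$

Let $\mathcal S_V(J)$ be the space of functions of $x_V$ that are polynomials of degree less than $\alpha$ on each cube of the regular grid with side $1/J$. We identify a variable with the vector of its $N$ sample values, and write $\langle u,v\rangle_N=N^{-1}\sum_iu_iv_i$, with norm $\|\cdot\|_N$.

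**Step 1.** Let $J_1=\lfloor(N/\log N)^{1/k}\rfloor$. Let $\Pi_{V,V'}$ be the orthogonal projection of $\mathbb R^N$ onto the orthogonal complement of $\mathcal S_V(J_1)+\mathcal S_{V'}(J_1)$. Choose $(\hat\theta,\hat V)$ to minimize

$$\mathrm{VC}_1(\theta,V)=\max_{V'}\sup_{t,H}\big|\langle1_H,\Pi_{V,V'}T_{\theta,t}\rangle_N\big|,$$

where $H$ ranges over boxes that restrict at most $k+2s$ coordinates. Set $\hat A=\{l:|\hat\beta_l|>C_1a_N\}$.

**Step 2.** Let $J_2=\lceil(N/\Lambda)^{1/(2\alpha+k)}\rceil$, and let $\hat{\mathcal P}_V$ denote least squares fitting in $\mathcal S_V(J_2)$. Let $\mathcal T$ consist of $\pm\infty$ and the quantiles of $\omega$ of orders $i/N$. Define

$$\mathrm{VC}_2(V)=\max_{V'}\max_{t\in\mathcal T}\big\|\hat{\mathcal P}_{V'}\big(T_{\hat\theta,t}-\hat{\mathcal P}_VT_{\hat\theta,t}\big)\big\|_\infty.$$

Let $\hat U$ be the intersection of all $V$ with $\mathrm{VC}_2(V)\le C_2b_N$, and set $\hat Z=\hat A\setminus\hat U$.

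Step 1 combines series projection, as in Donald and Newey (1994), with cumulative residuals, as in Stute (1997). Both steps compare two candidate sets while smoothing in at most $k$ variables. This is why the rates involve $k$ rather than $2k$.

**Theorem 4.** *Assume (D1)–(D4). There are positive constants $c,C_1,C_2,C_3$, depending only on $k,s,\alpha,L,\kappa,\mathcal E,\varphi$ and $\omega$, such that the following holds. If $N\ge2$ and $\Lambda\le cN$, then with probability at least $1-1/(pN)$:*

*(i) $\|\hat\theta-\theta^*\|\le C_1a_N$;*

*(ii) $\{l:|\beta_l^*|>2C_1a_N\}\subset\hat A\subset A$;*

*(iii) $\{l:\delta_l>C_3b_N\}\subset\hat U\subset U$.*

*In particular, $U$, $Z$ and $A$ are all selected exactly if $|\beta_l^*|>2C_1a_N$ on $A$ and $\delta_l>C_3b_N$ on $U$.*

Under Theorem 3(i), results (i) and (ii) need no lower bound on the $\delta_l$. The useful covariates can therefore be found even when the propensity covariates cannot.

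For lower bounds, consider the normal linear model with $s\ge k+2$ and $L\ge2$, and let $\mathcal E$ contain intercept $0$ with variance $1$. Let $\mathcal L(a,\delta)$ be the set of laws that satisfy (D1), (D3) and the hypotheses of Theorem 3(i) with $b=1/8$, and that have $|\beta_l^*|\ge a$ on $A$ and $\delta_l\ge\delta$ on $U$. The *minimax error* for a target is the infimum, over procedures, of the largest probability of selecting it wrongly.

**Theorem 5.** *There is $c>0$ such that the following hold for $p\ge1/c$.*

*(i) If $0<a\le\min\{1,c(\log p/N)^{1/2}\}$, the minimax errors for $Z$ and for $A$ over $\mathcal L(a,1)$ are at least $1/2$.*

*(ii) If $\log p\le N$ and $\delta=c(\log p/N)^{\alpha/(2\alpha+k)}$, the minimax error for $U$ over $\mathcal L(1,\delta)$ is at least $1/2$.*

*(iii) If $\alpha<k/2$, there is $\tau>0$ such that the minimax error for $A$ over $\mathcal L(N^{-1/2+\tau},c)$ is at least $1/2-o(1)$ as $N\to\infty$, even if $U$ is known.*

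Suppose that $p\ge N^\epsilon$ for a fixed $\epsilon>0$, so that $\Lambda\asymp\log p$. In this model the threshold $b_N$ is then optimal for every $\alpha$. If $\alpha\ge k/2$, the threshold $a_N\asymp(\log p/N)^{1/2}$ is also optimal. The laws used to prove (i) have no missing data, so nonresponse and the search for an instrument together change this threshold only by a constant factor. By (iii), for polynomial $p$ this fails as soon as $\alpha<k/2$.

The laws used for (i), taken with a small fixed $a$, also show that $\log p=o(N)$ cannot be weakened in Theorem 2.

## 5 Conclusion

Under (I) and (C1)–(C3), the instrument, the useful covariates and the response model can be selected from $e^{o(N)}$ covariates without parametric assumptions. Under (D1)–(D4) there are two separate signal thresholds, one for regression coefficients and one for effects on the propensity.

The bounds $k$ and $s$ are fixed throughout, and the procedures search over $p^{O(k+s)}$ subsets. The cutoffs in Section 4 depend on the constants in (D1)–(D4). For $\alpha<k/2$, Theorems 4 and 5 do not in general determine the exact threshold for the coefficients.

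## Appendix: Proofs

We use symmetrization, the maximal inequality for finite classes, and the inequalities of Hoeffding, Bernstein and McDiarmid in their standard forms (Boucheron et al., 2013). The letters $C$ and $c'$ denote positive constants that are free of $p$ and $N$ and may change between occurrences. The empirical measure is $P_N$.

### Proof of Theorem 1

Let $(V,B,j)$ satisfy (2) and have size at most that of the true triple. It suffices to show that $f=f_*$ almost everywhere. Indeed, this gives $\varpi=\pi$, hence $V\supset U$ and $B\supset A$, and the size restriction forces $(V,B,j)=(U,A,j_*)$.

Since $q>0$, we have $\varpi>0$. Thus $f/f_*=\pi/\varpi$ is a function of $(y,x_W)$, where $W=U\cup V$ and $|V|\le|U|$. In case (iii), $h=f/f_*-1$ is integrable and has conditional mean zero given $X$, so $f=f_*$.

In the other two cases there is an index $l\in Z\setminus W$. In case (i) this follows from $|Z|>|V|$. In case (ii), $\log\pi=\log\varpi+\log f-\log f_*$ would be a polynomial in any variable indexed by $U\setminus V$. Hence $V=U$, and any $l\in Z$ will do.

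The polynomial $\log f-\log f_*$ is then free of $x_l$. Writing $\mu,\mu_*$ for the means and $\sigma^2,\sigma_*^2$ for the variances, we obtain

$$(y-\mu)\,\partial_l\mu/\sigma^2=(y-\mu_*)\,\partial_l\mu_*/\sigma_*^2.$$

The coefficients of $y$ agree, and their common value is a nonzero polynomial because $l\in A$. Therefore $\mu=\mu_*$, and then $\sigma=\sigma_*$. ∎

### Proof of Theorem 2

We may replace $\nu$ by an equivalent probability measure, since this changes neither (4) nor the conditions. Put $\epsilon_N=N^{-1/4}+(\log p/N)^{1/2}$.

Let $\xi_1,\dots,\xi_N$ be independent and identically distributed vectors of dimension at most $N^{1/2}$ with $\|\xi_i\|_1\le2$. By the Cauchy–Schwarz inequality, $\|\bar\xi-E\xi_1\|_1$ has mean at most $2N^{-1/4}$. By McDiarmid's inequality, it exceeds its mean by $u$ with probability at most $e^{-Nu^2/8}$. Hence, for one such sequence per set $S$,

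$$\max_{|S|=D}\|\bar\xi^{S}-E\xi_1^{S}\|_1=O_P(\epsilon_N).\tag{5}$$

Since $|\mathcal K_S|=J^{D+1}\le N^{1/2}$, this applies to vectors indexed by cells.

*The true triple is accepted.* We claim that some admissible $\varpi_J$ satisfies

$$\max_{|S|=D}\sum_{K\in\mathcal K_S}\big|E\{1_K(Y,X)(\pi-\varpi_J)(Y,X_U)\}\big|=O(J^{-\gamma}).\tag{6}$$

This is immediate under (C3)(a). Under (C3)(b), let $\varpi_J(y,\cdot)$ be the $\prod\mu_l$-average of $\pi(y,\cdot)$ on each cell of $x_U$, taken as zero on null cells. Replacing $S$ by $S'=S\cup U\cup A$ can only increase the sum in (6). On every cell of $\mathcal K_{S'}$, the function $\pi-\varpi_J$ integrates to zero against any integrable function that is $J$-step in $x$. Since $|\pi-\varpi_J|\le1$, (6) follows from (C3)(b).

Taking $(f_*,\varpi_J)$ in (4) and using (5) and (6) gives

$$\mathrm{VC}(U,A,j_*)=O_P(\epsilon_N+J^{-\gamma})=o_P(\lambda_N).$$

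*Competitors are separated from $q$.* Let $(V,B,j)$ be any other triple of no larger size. Choose $S\supset U\cup A\cup V\cup B$ with $|S|=D$, and take its pair $(Q_-,Q_+)$ from (C2). Consider

$$\inf_{\theta,\varpi}\|q-f_\theta\varpi\|_{L^1(\nu\times Q_-)},\tag{7}$$

where $\theta\in\Theta_{j,|B|}$ and $\varpi(y,x_V)$ is any measurable function with values in $[0,1]$.

Suppose that (7) is zero, and take a minimizing sequence $(\theta_n,\varpi_n)$. Along a subsequence, $\theta_n\to\theta$ and $\varpi_n\to\varpi$ weakly in $L^2(\nu\times Q_-)$. The limit $\varpi$ is again a $[0,1]$-valued function of $(y,x_V)$, since such functions form a closed convex set. By (C1) and dominated convergence, $f_{\theta_n}\to f_\theta$ in $L^1$. As the $\varpi_n$ are bounded, $f_{\theta_n}\varpi_n\to f_\theta\varpi$ weakly in $L^1$. Thus $q=f_\theta\varpi$. This contradicts (I), because $Q_-$ and $P_S$ are equivalent.

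The value of (7) depends only on $j$, the pair $(Q_-,Q_+)$, and the positions of $U,A,V,B$ within $S$. There are finitely many such configurations. Hence (7) is at least some $\Delta>0$ for all competitors and all $N$.

*Competitors are rejected.* Put $\epsilon=\Delta/16$. For each configuration, (C1) and dominated convergence give a finite cover of $\Theta_{j,|B|}$ by balls $O_h$ with centres $\theta_h$ such that

$$e_h(x)=\sup_{\theta\in O_h}\int|f_\theta-f_{\theta_h}|\,d\nu\qquad\text{satisfies}\qquad\int e_h\,dQ_+\le\epsilon.$$

Choose functions $\bar q$ and $\bar f_h$ that are constant on the $(y,x_S)$-cells of a fixed resolution $J_0$ and are within $\epsilon$ of $q$ and $f_{\theta_h}$ in $L^1(\nu\times Q_+)$.

The functions $e_h$, $\int|f_{\theta_h}-\bar f_h|\,d\nu$ and $\int|q-\bar q|\,d\nu$ are bounded. By Hoeffding's inequality and $\log p=o(N)$, with probability tending to one their sample means are at most $2\epsilon$, simultaneously for all competitors.

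On this event, let $J\ge J_0$, let $\theta\in O_h$, and let $\varpi$ be admissible in (4). Let $\bar\varpi$ be its $\nu$-average over each $y$-interval. By (5), replacing $r_i1_K(y_i,x_i)$ by $\int1_K(y,x_i)q(y,x_i)\,d\nu$ changes the sum in (4) by $O_P(\epsilon_N)$. That sum is therefore at least

$$\sum_{K\in\mathcal K_S}\Big|P_N\int1_K(\bar q-\bar f_h\varpi)\,d\nu\Big|-6\epsilon-O_P(\epsilon_N)=P_N\int|\bar q-\bar f_h\bar\varpi|\,d\nu-6\epsilon-O_P(\epsilon_N).$$

The last $\nu$-integral is uniformly bounded and is constant on the cells of $x_S$. By (5) for cell frequencies, replacing $P_N$ by $P_S$ costs $O_P(\epsilon_N)$, uniformly in $\varpi$. By (7), the resulting $P_S$-integral is at least $\Delta-2\epsilon$.

Thus every competitor has $\mathrm{VC}\ge\Delta/2-o_P(1)$, uniformly. Since $\lambda_N\to0$, the theorem follows. ∎

### Proof of Theorem 3

We first show that

$$\|\theta-\theta^*\|\le C\,\Gamma(\theta,W)\quad\text{whenever } W\supset U \text{ omits a strong instrument } l.\tag{8}$$

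Write $\Gamma=\Gamma(\theta,W)$. In all three models, $\log\varphi$ equals $\{yz-\psi(z)\}/\phi$ plus a term free of $x$. Here $z$ is the linear predictor including the intercept, $\psi''>0$, and $\phi=1$ except in the normal model.

Take any $x$ with $x_l\le1/2$, and let $x'$ be $x$ with $x_l$ increased by $1/2$. Put $r(y,x)=p(y\mid x;\theta^*)/p(y\mid x;\theta)$. Then $\log r(y,x')-\log r(y,x)=G_1y-G_0$, where

$$G_1=\frac{\beta_l^*}{2\phi^*}-\frac{\beta_l}{2\phi},\qquad G_0=\frac{\psi(z^*+\beta_l^*/2)-\psi(z^*)}{\phi^*}-\frac{\psi(z+\beta_l/2)-\psi(z)}{\phi},$$

and $z,z^*$ are evaluated at $x$.

The difference $r(y,x')-r(y,x)$ changes sign at most once in $y$, and $r$ is bounded away from zero for $0\le y\le1$. Splitting the integral at the sign change gives

$$3\Gamma\ge\int\omega\pi\,|r(y,x')-r(y,x)|\,d\nu\ge c'\int_{[0,1]}\omega\,|G_1y-G_0|\,d\nu\ge c'(|G_1|+|G_0|).$$

In the normal model,

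$$G_0=\frac{\beta_l^*}{2\phi^*}\Big(z^*-z+\frac{\beta_l^*-\beta_l}4\Big)+G_1\Big(z+\frac{\beta_l}4\Big).$$

As $|\beta_l^*|\ge b$, the affine function $z^*-z+(\beta_l^*-\beta_l)/4$ is bounded by $C\Gamma$ on $\{x_l\le1/2\}$. So the slopes, and then the intercepts, differ by at most $C\Gamma$. The bound on $G_1$ now gives $|\phi-\phi^*|\le C\Gamma$.

In the other two models, $|\beta_l-\beta_l^*|=2|G_1|\le C\Gamma$. Hence $F(z)=\psi(z+\beta_l^*/2)-\psi(z)$ satisfies $|F(z^*)-F(z)|\le C\Gamma$. Since $|F'|\ge c'$ on the relevant compact interval, $|z-z^*|\le C\Gamma$ on $\{x_l\le1/2\}$, and again all coefficients differ by at most $C\Gamma$. At most $2s$ slopes differ, so (8) holds in all three models.

In case (i), every set $U\cup V$ omits a strong instrument, so (8) gives (D4).

In case (ii), (8) applies when $V=U$. Otherwise there is $l\in U\setminus V$, and $\Gamma(\theta,V)\ge\Gamma(\theta,\{l\}^c)$. If the latter were zero, $\pi r$ would be almost everywhere free of $x_l$. Then $\log\pi$ would be a polynomial of degree at most two in $x_l$, contrary to assumption. Also $\Gamma(\theta,\{l\}^c)$ is lower semicontinuous in $(\theta,\theta^*)$, being a supremum of continuous functions. After relabelling the covariates outside $U$, this pair ranges over a compact set that does not depend on $p$. The infimum is therefore positive. ∎

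### Proof of Theorem 4

Taking $c$ small makes $N$ large and makes $a_N$ and $b_N$ small. We use two lemmas.

**Lemma 1.** *Fix $C_0$. There is $c_0>0$ such that, if $c$ is small enough, the following holds with probability at least $1-1/(3pN)$, simultaneously for all $V$, $V'$ and $d$. Let $d$ depend on at most $k+2s$ coordinates and have $(\alpha\wedge1)$-Hölder norm at most $C_0$. Suppose that $|d(x)-d(x')|\ge\kappa/2$ for some $x,x'$ that agree on $W=V\cup V'$. Then*

$$\sup_H|\langle1_H,\Pi_{V,V'}d\rangle_N|\ge c_0.$$

*Proof.* First fix $d,V,V'$, and write $\Pi=\Pi_{V,V'}$. Work in the at most $3k+2s$ coordinates involved. Take two cubes of a small fixed side that contain $x$ and $x'$, have the same projection on $W$, and on each of which $d$ varies by at most $\kappa/8$. Corresponding points of the two cubes have the same $x_W$, and their values of $d$ differ by at least $\kappa/4$. By (D1),

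$$E\operatorname{Var}\{d(X)\mid X_W\}=\inf_gE\{d(X)-g(X_W)\}^2\ge c_1>0,$$

with $c_1$ free of $d,V,V'$.

Condition on $x_{1W},\dots,x_{NW}$. Then $\Pi$ is fixed, and the $d(x_i)$ are independent with variances $v_i\le C_0^2$. Therefore

$$E\big(\|\Pi d\|_N^2\mid x_{1W},\dots,x_{NW}\big)\ge\frac1N\sum_i\Pi_{ii}v_i\ge\frac1N\sum_iv_i-\frac{C_0^2}N\operatorname{tr}(I-\Pi).$$

The trace is at most $CN/\log N$. By Hoeffding's inequality, the right side is at least $c_1/4$ except with probability $e^{-c'N}$.

We now use the inequality of Talagrand (1996). It states that a convex $1$-Lipschitz function of independent variables in $[-C_0,C_0]$ differs from its median by $u$ or more with probability at most $4\exp\{-u^2/(16C_0^2)\}$. Apply it conditionally to $z\mapsto\|\Pi z\|_2$. The median is within $8C_0$ of the root mean square. With $c_2=c_1^{1/2}/8$, it follows that $\|\Pi d\|_N\ge2c_2$ except with probability $Ce^{-c'N}$.

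There are at most $(p+1)^{3k+2s}$ choices of $V$, $V'$ and the coordinates of $d$. For each choice, the eligible functions $d$ have a $c_2$-net in the supremum norm whose size is bounded, by the Arzelà–Ascoli theorem. A union bound gives $\|\Pi d\|_N\ge c_2$ for all eligible $d,V,V'$, with the stated probability.

Finally, approximate $d$ uniformly within $c_2/2$ by a step function $\bar d$. This function combines a bounded number of box indicators with coefficients bounded by $C_0$. Then

$$\langle\bar d,\Pi d\rangle_N\ge\|\Pi d\|_N^2-\tfrac12c_2\|\Pi d\|_N\ge c_2^2/2,$$

so one of these boxes gives the required bound. ∎

Let $\mathcal P_V$ be the population least squares projection onto $\mathcal S_V(J_2)$. On a grid cube $K$, use the basis of monomials rescaled to the unit cube. By (D1), its Gram matrix multiplied by $J_2^{|V|}$ has eigenvalues in $[c',C]$. Hence, for any bounded variable $\xi$,

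$$\sup_K|\mathcal P_V\xi|\le C\,E(|\xi|\mid X_V\in K).\tag{9}$$

**Lemma 2.** *For every $g\in\mathcal S_U(J_2)$ and every $V$, there is a function $\bar g$ of $x_{U\cap V}$ such that*

$$\|g-\bar g\|_\infty\le C\|\mathcal P_U(g-\mathcal P_Vg)\|_\infty.$$

*Proof.* Let $\bar g$ be the Lebesgue average of $g$ over $x_{U\setminus V}$. It belongs to both $\mathcal S_U(J_2)$ and $\mathcal S_V(J_2)$. With $e=g-\bar g$ and $v=\mathcal P_Ve$, we have

$$r:=\mathcal P_U(g-\mathcal P_Vg)=e-\mathcal P_Uv.$$

Fix a grid cube $K$ in the variables $x_{U\cap V}$, and let $E_K$ denote expectation given $X_{U\cap V}\in K$. If $U\cap V$ is empty, there is no conditioning. Both projections commute with multiplication by the indicator of $K$, so they are orthogonal projections for $E_K$.

Under the uniform law on $\{x_{U\cap V}\in K\}$, the function $e$ is orthogonal to all functions of $x_V$. The conditional density of $X_{U\cup V}$ relative to this law lies in $[L^{-2},L^2]$. Thus

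$$L^{-4}E_Ke^2\le E_K(e-v)^2=E_K\{e(e-v)\}=E_K(er)\le\|r\|_\infty(E_Ke^2)^{1/2}.$$

It follows that $E_K|v|\le(E_Ke^2)^{1/2}\le L^4\|r\|_\infty$.

Let $K'$ be a grid cube in $x_U$ whose projection on $U\cap V$ is $K$. Since $v$ depends only on $x_V$, (D1) gives $E(|v|\mid X_U\in K')\le L^4E_K|v|$. By (9), $\|\mathcal P_Uv\|_\infty\le C\|r\|_\infty$. The lemma follows from $e=r+\mathcal P_Uv$. ∎

*Results (i) and (ii).* Condition on the covariates, and fix a vector $u$ with $\|u\|_N\le1$. By (D2), the vectors $T_{\theta,t}$ are bounded and Lipschitz in $\theta$. For each $\theta$ they take at most $N+1$ values as $t$ varies. They therefore have a $1/N$-net in the maximum norm of size at most $(pN)^C$. Symmetrization and the maximal inequality give

$$E\sup_{\theta,t}|\langle u,T_{\theta,t}-m_{\theta,t}\rangle_N|\le C(\Lambda/N)^{1/2}.$$

Changing observation $i$ changes this supremum by at most $C|u_i|/N$. By McDiarmid's inequality, it exceeds its mean by $\epsilon$ with probability at most $e^{-c'N\epsilon^2}$. There are at most $(pN)^C$ distinct vectors $u=\Pi_{V,V'}1_H$. Hence, with probability at least $1-1/(3pN)$,

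$$\sup_{V,V',H,\theta,t}\big|\langle1_H,\Pi_{V,V'}(T_{\theta,t}-m_{\theta,t})\rangle_N\big|\le C(\Lambda/N)^{1/2}.\tag{10}$$

By (D3) and Taylor's theorem, $g_t$ is uniformly within $CJ^{-\alpha}$ of an element of $\mathcal S_U(J)$, for every $J$. So $\|\Pi_{V,V'}g_t\|_N\le Ca_N$ whenever $V=U$ or $V'=U$. By (10),

$$\mathrm{VC}_1(\hat\theta,\hat V)\le\mathrm{VC}_1(\theta^*,U)\le Ca_N.$$

Take $V'=U$ and then $V'=\hat V$, and use (10) again. This gives

$$\sup_{t,H}|\langle1_H,\Pi_{\hat V,U}(m_{\hat\theta,t}-g_t)\rangle_N|\le Ca_N,\qquad\sup_{t,H}|\langle1_H,\Pi_{\hat V,\hat V}m_{\hat\theta,t}\rangle_N|\le Ca_N.\tag{11}$$

Next, write

$$m_{\theta,t}(x)-g_t(x)=\int_{y\le t}p(y\mid x;\theta^*)\,\pi(y,x_U)\,\{w(y;\beta^Tx,\eta)-w(y;\beta^{*T}x,\eta^*)\}\,d\nu.$$

By (D2), the term in braces and its Lipschitz constant in $x$ are bounded by $C\|\theta-\theta^*\|$. Hence $(m_{\theta,t}-g_t)/\|\theta-\theta^*\|$ has $(\alpha\wedge1)$-Hölder norm at most some constant $C_0$. The same is true of $m_{\theta,t}$. Both functions depend on at most $k+2s$ coordinates.

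Apply (D4) at $(\hat\theta,\hat V)$, on the event of Lemma 1. If $\Gamma(\hat\theta,\hat V)\ge\kappa$, the lemma with $d=m_{\hat\theta,t}$ for a suitable $t$ and the second bound in (11) give $c_0\le Ca_N$. This is impossible for small $c$.

Therefore $\Gamma(\hat\theta,U\cup\hat V)\ge\kappa\|\hat\theta-\theta^*\|$. If $\hat\theta\ne\theta^*$, the lemma applies to $d=(m_{\hat\theta,t}-g_t)/\|\hat\theta-\theta^*\|$ for a suitable $t$, because $g_t$ depends only on $x_U$. The first bound in (11) then gives $c_0\|\hat\theta-\theta^*\|\le Ca_N$. This proves (i), and (ii) follows by thresholding.

*Result (iii).* Let $\xi$ be a fixed bounded variable, and let $e$ be a rescaled monomial on a grid cube $K$ in $x_V$. The variable $J_2^{|V|}1_Ke\,\xi$ has absolute value and variance at most $CJ_2^k$. Since $J_2^k\Lambda/N\le Cb_N^2$, Bernstein's inequality gives

$$J_2^{|V|}\,|(P_N-P)(1_Ke\,\xi)|\le Cb_N.$$

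The failure probability is at most any prescribed negative power of $pN$, if $C$ is large enough.

Apply this bound for all sets and cubes, with $\xi$ equal to a rescaled monomial, to $T_{\theta^*,t}$, or to $\mathcal P_{V'}g_t$, where $t\in\mathcal T$. There are at most $(pN)^C$ cases. Hence, with probability at least $1-1/(3pN)$, all rescaled sample Gram matrices have bounded inverses. On this event each $\hat{\mathcal P}_V$ is bounded by $C$ as an operator in the supremum norm, and $\|\hat{\mathcal P}_V\xi-\mathcal P_V\xi\|_\infty\le Cb_N$ for the last two kinds of $\xi$.

By (i), $|T_{\hat\theta,t}-T_{\theta^*,t}|\le Ca_N\le Cb_N$. Also $\mathcal P_VT_{\theta^*,t}=\mathcal P_Vg_t$. Thus, for all $V,V'$ and $t\in\mathcal T$,

$$\big\|\hat{\mathcal P}_{V'}(T_{\hat\theta,t}-\hat{\mathcal P}_VT_{\hat\theta,t})-\mathcal P_{V'}(g_t-\mathcal P_Vg_t)\big\|_\infty\le Cb_N.\tag{12}$$

By (9) and Taylor's theorem, $\|g_t-\mathcal P_Ug_t\|_\infty\le Cb_N$. Hence $\mathrm{VC}_2(U)\le C_2b_N$ for a suitable $C_2$, and so $\hat U\subset U$.

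Now let $\mathrm{VC}_2(V)\le C_2b_N$, and put $g=\mathcal P_Ug_t$ with $t\in\mathcal T$. By (9) and (12) with $V'=U$, we have $\|\mathcal P_U(g-\mathcal P_Vg)\|_\infty\le Cb_N$. Lemma 2 shows that $g_t$ is uniformly within $Cb_N$ of a function of $x_{U\cap V}$. This extends to all $t$, because every $g_t$ is uniformly within $1/N$ of some $g_{t'}$ with $t'\in\mathcal T$. Therefore $\delta_l\le C_3b_N$ for every $l\notin V$, which proves (iii).

The three exceptional events have total probability at most $1/(pN)$. ∎

### Proof of Theorem 5

In all constructions the intercept is $0$, the variance is $1$, and $\beta_1=\dots=\beta_{k+1}=1$. Coefficients not mentioned are zero.

We use Fano's inequality in the following form. If $n$ laws of the sample each have Kullback–Leibler divergence at most $d$ from a common law, then every rule for identifying them has maximal error at least $1-(d+\log2)/\log n$.

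*Result (i).* Let $X$ be uniform and $\pi\equiv1$. Set $\beta_l=a$ for one index $l>k+1$. This gives $p-k-1$ laws with different sets $Z=A$. Each has divergence at most $Na^2/2\le c^2\log p/2$ from the law with $\beta_l=0$. Fano's inequality gives the result for small $c$.

*Result (ii).* Let $X$ be uniform, and put $h=(\log p/N)^{1/(2\alpha+k)}\le1$, so that $\delta=ch^\alpha$. Take a smooth function $\chi\ge0$ supported in $(0,1)$ with maximum $1$. Let $U$ range over $\lfloor(p-k-1)/k\rfloor$ disjoint $k$-subsets of $\{k+2,\dots,p\}$, and set

$$\pi=\frac12+\delta\prod_{l\in U}\chi(x_l/h).$$

For small $c$, (D3) holds, and $\delta_l=\delta$ on $U$. The divergence from the law with $\pi\equiv1/2$ is at most $4N\delta^2h^k=4c^2\log p$. Fano's inequality applies again.

*Result (iii).* We perturb the covariate density and the propensity with common random signs, a device of Robins et al. (2009). Let $U=\{k+2,\dots,2k+1\}$, and put

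$$u=x_U,\qquad v=x_{k+2},\qquad z=x_1+\dots+x_{k+1},\qquad\zeta=\frac z{k+1}-\frac12.$$

Put also

$$a=N^{-1/2+\tau},\qquad a'=(k+1)a,\qquad\rho=N^{-3\tau},\qquad1/h=\lceil N^{(1+3\tau)/k}\rceil.$$

Since $\alpha<k/2$, we can choose $\tau\in(0,1/4)$ so small that $a(\rho h)^{-\alpha}\to0$.

Divide the range of $u$ into cubes of side $h$. Attach independent uniform signs to the cubes, and let $\xi(u)$ be the sign of the cube containing $u$. Take a smooth $\chi(u)\in[0,1]$ that vanishes near the boundary of each cube, equals $1$ at distance at least $\rho h$ from it, and has derivatives of each order $n$ of size $O\{(\rho h)^{-n}\}$.

Let $f_0$ be the $N(z,1)$ density. Let $\pi_0=1_{[0,1]}(y)(1+\bar u)/4$, where $\bar u$ is the average of the components of $u$. Given the signs, $X$ has density $1+\xi(u)\zeta$ under both of the following hypotheses:

$$\begin{aligned}H_0:&\quad\beta_{k+2}=0,\qquad\pi=\pi_0\{1-a'v\,\xi(u)\chi(u)\},\\H_1:&\quad\beta_{k+2}=a,\qquad\pi=\pi_0\exp\big[-av\{y-(k+1)/2\}+a^2v^2/2\big].\end{aligned}$$

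Both propensities differ from $\pi_0$ by $o(1)$ in the $\alpha$-Hölder norm, uniformly in $y$ and in the signs. So for small $c$ and large $N$, all these laws belong to $\mathcal L(a,c)$. They have the same $U$, while $A$ differs between the hypotheses. Direct calculation gives $q=f_0\pi_0e^{-a'v\zeta}$ under $H_1$.

We bound the squared Hellinger distance between the two mixtures over the signs. Under both, $u_1,\dots,u_N$ are uniform and independent of the signs. Given these values, observations in different cubes are independent, so it suffices to add the squared distances over cubes.

Consider a cube containing one observation. After averaging over its sign, the remaining covariates are uniform under both hypotheses. The respondent densities are

$$f_0\pi_0\{1-a'v\zeta\chi(u)\}\qquad\text{and}\qquad f_0\pi_0e^{-a'v\zeta}.$$

Their relative difference is at most $C[a^2+a1\{\chi(u)<1\}]$. The same bound holds for the nonresponse probabilities, which are at least $1/4$. This cube therefore contributes at most $C[a^4+a^21\{\chi(u)<1\}]$.

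For a fixed sign, the two laws of one observation have squared distance at most $Ca^2$. By subadditivity and joint convexity, a cube containing $n\ge2$ observations contributes at most $Cna^2$.

The expected number of observations that share a cube is at most $N^2h^k$, and $P\{\chi(u)<1\}\le2k\rho$. The squared distance between the mixtures is thus at most

$$C\big(Na^4+N\rho a^2+N^2h^ka^2\big)\le C\big(N^{4\tau-1}+N^{-\tau}\big)\to0.$$

Their total variation distance also tends to zero. Hence every procedure has maximal error at least $1/2-o(1)$. ∎
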